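\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{proposition}
\newcommand{\N}{\mathcal{N}}

\title{Logical Circuits for Deep Networks: Simplification and Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snyder and Vishwanath represent a ReLU classifier exactly as an AND/OR circuit
of linear classifiers. Their result has two parts: a circuit indexed by all
activation patterns, and a reduction to the patterns that occur on the decision
boundary. We prove the first part, in a more general form, by one short
induction. The second part is false as stated: a network with one input and
four hidden neurons refutes it. We correct it by changing some of the linear
classifiers, keeping the gates, the index sets and the size of the circuit. For
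one hidden layer the circuit is unchanged. The proof follows a line segment to
the decision boundary and uses neither Farkas' lemma nor any minimax theorem.
\end{abstract}

\section{Introduction}

A deep ReLU network may have very many linear regions and still draw a simple
decision boundary. It is then natural to ask for a description of the
classifier that pays only for the boundary. Snyder and Vishwanath \cite{SV}
propose one. Their Theorem~1 writes the network as an alternating max--min of
affine functions, and hence its label as an AND/OR circuit. Their Theorem~2
asserts that the label survives when the circuit is restricted to boundary
states.

Their argument has several stages: an induction that moves nested optimizations
through the weight matrices, a saddle-point lemma proved by term-wise
expansion, a sequence of operator exchanges, and an application of Farkas'
lemma. Our goal is to reach the representation directly. One part of that goal
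cannot be met literally, because \emph{Theorem~2 of \cite{SV} is false as
printed}. In its place we prove a corrected statement for every depth and
width.

This paper makes four contributions.
\begin{enumerate}
\item We prove Theorem~1 of \cite{SV} at full strength, together with its
refinement, their Theorem~5, by one induction (Theorem~\ref{thm:full}).
\item We refute their Theorem~2 at every depth $d\ge2$
(Section~\ref{sec:example}).
\item We prove that their boundary circuit is exact once its off-diagonal atoms
are redefined (Theorem~\ref{thm:boundary}).
\item We show that one may instead keep their diagonal atoms, discard the
others, and change the gates (Theorem~\ref{thm:diagonal}).
\end{enumerate}

\section{Setting and Notation}

A network with $d$ hidden layers of widths $n_1,\dots,n_d$ is the scalar
function $\N=\N^{(d)}$ on $\mathbb{R}^{n_0}$ given by
\[
\N^{(0)}(x)=b^{(0)}+A^{(0)}x,\qquad
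\N^{(l)}=b^{(l)}+A^{(l)}R(\N^{(l-1)}),\qquad R(t)=\max\{t,0\}.
\]
Its label at $x$ is $[\N(x)\ge0]$. Maxima and inequalities of vectors and
matrices are entrywise. We write $A_\pm=\max\{\pm A,0\}$, so that $A=A_+-A_-$.

A \emph{pattern} is a tuple $\mu=(\mu^1,\dots,\mu^d)$ with
$\mu^l\in\{0,1\}^{n_l}$. Each $\mu^l$ acts as a diagonal matrix. A pattern
$\sigma$ is a \emph{state at $x$} if
\[
\sigma^l\N^{(l-1)}(x)=R(\N^{(l-1)}(x))\qquad(l=1,\dots,d).
\]
Let $\Sigma_\pm$ be the set of states at inputs with $\pm\N(x)\ge0$. The
\emph{boundary states} are $\Sigma_0=\Sigma_+\cap\Sigma_-$. A neuron with
preactivation exactly zero may thus be counted as on or as off. Such ties are
left unspecified in \cite{SV}; for almost all biases, every convention gives
the same sets (Appendix~\ref{app:ties}).

The \emph{net operand} of \cite{SV} is the family of affine functions
$P_{\mu\tau}=P^{(d)}_{\mu\tau}$ of $x$, where
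\begin{equation}\label{eq:P}
P^{(0)}_{\mu\tau}=\N^{(0)},\qquad
P^{(l)}_{\mu\tau}=b^{(l)}+A^{(l)}_+\mu^lP^{(l-1)}_{\mu\tau}
-A^{(l)}_-\tau^lP^{(l-1)}_{\tau\mu}.
\end{equation}
For a nonempty set $S$ of patterns and any family $F=(F_{\mu\tau})$ of real
functions, put
\[
V_S[F](x)=\max_{\mu^d}\min_{\tau^d}\cdots\max_{\mu^1}\min_{\tau^1}
F_{\mu\tau}(x),\qquad
C_S[F](x)=\bigvee_{\mu^d}\bigwedge_{\tau^d}\cdots
\bigvee_{\mu^1}\bigwedge_{\tau^1}[F_{\mu\tau}(x)\ge0].
\]
Here $\mu^l$ ranges over the vectors for which $(\mu^l,\dots,\mu^d)$ extends to
a member of $S$, and likewise $\tau^l$. The tests $[F_{\mu\tau}(x)\ge0]$ are the
\emph{atoms}. Thresholding turns max into OR and min into AND, so $C_S[F](x)$
holds exactly when $V_S[F](x)\ge0$.

In this notation, Theorem~1 of \cite{SV} says that $\N=V_S[P]$, and so
$[\N\ge0]\Leftrightarrow C_S[P]$, when $S$ contains all patterns. Their
Theorem~2 says that
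\begin{equation}\label{eq:claim}
[\N(x)\ge0]\iff C_{\Sigma_0}[P](x)\qquad\text{for all }x.
\end{equation}

\section{Insights From Four Neurons}\label{sec:example}

\subsection{Testing the Boundary Circuit}

Take $n_0=1$, $d=2$ and
\[
\N^{(0)}(x)=\begin{pmatrix}x-1\\-x-1\end{pmatrix},\qquad
\N^{(1)}=\begin{pmatrix}1&-3\\-3&1\end{pmatrix}R(\N^{(0)}),\qquad
\N=1-\begin{pmatrix}1&1\end{pmatrix}R(\N^{(1)}).
\]
Then $\N(x)=\min\{1,2-|x|\}$, so the network accepts exactly $[-2,2]$. Write
$e_1=(1,0)$ and $e_2=(0,1)$. The only state at any $x>1$ is $\alpha=(e_1,e_1)$,
and the only state at any $x<-1$ is $\beta=(e_2,e_2)$. Hence
$\Sigma_0=\Sigma_-=\{\alpha,\beta\}$, however ties are treated. By
\eqref{eq:P},
\[
P_{\mu\tau}(x)=1-\begin{pmatrix}1&1\end{pmatrix}\tau^2
\left(\tau^1-\begin{pmatrix}0&3\\3&0\end{pmatrix}\mu^1\right)
\begin{pmatrix}x-1\\-x-1\end{pmatrix},
\]
which gives
\[
P_{\alpha\alpha}=2-x,\qquad P_{\alpha\beta}=4x-1,\qquad
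P_{\beta\alpha}=-4x-1,\qquad P_{\beta\beta}=2+x.
\]
Within $\Sigma_0$, either layer of a pattern determines the other. Therefore
\[
C_{\Sigma_0}[P](x)\iff
\bigvee_{\mu\in\Sigma_0}\bigwedge_{\tau\in\Sigma_0}[P_{\mu\tau}(x)\ge0]
\iff \tfrac14\le|x|\le2 .
\]
The circuit rejects $x=0$, although $\N(0)=1$. So \eqref{eq:claim} is false. The
step that fails in \cite{SV} is the one drawn from Farkas' lemma, namely that
$\N(x)\ge0$ implies
$\max_{\mu\in\Sigma_0}\min_{\tau\in\Sigma_-}P_{\mu\tau}(x)\ge0$.

The failure persists under small changes to all weights and biases. The states
on $|x|\ge3/2$ remain $\alpha$ and $\beta$, the output remains positive on
$|x|\le3/2$ and negative at $\pm3$, and $P_{\alpha\beta}(0)$ and
$P_{\beta\alpha}(0)$ remain negative. It also occurs at every depth $d>2$. Pass
$1+(1\;\,1)R(\N^{(1)})$ through a chain of $d-2$ single neurons with weight $1$
and bias $0$, and output $2$ minus the result. The new neurons are always on,
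and the four atoms are unchanged.

\subsection{Finding What Has to Change}

No fixed reordering of the gates helps. In the example, every order yields
either $\bigvee_\mu\bigwedge_\tau$ or $\bigwedge_\tau\bigvee_\mu$. The second
fails at $x=0$ once the output layer is negated, since this replaces $\N$ by
$-\N$ and $P_{\mu\tau}$ by $-P_{\tau\mu}$.

The trouble lies in the products of $\tau^2$ with $\mu^1$. The weights $-3$
could be replaced by $0$ without changing $\N$, yet they enter the atoms through
these products. With one hidden layer there are no such products:
$P_{\mu\tau}$ is a function of $\mu$ minus a function of $\tau$. We will restore
this property at every depth.

\section{A Short Theory of Logical Hierarchies}

We state the results here and prove them in Appendix~\ref{app:proofs}.

\subsection{Boolean Conversion: All States and Boundary States}

\begin{restatable}{theorem}{FullTheorem}\label{thm:full}
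Let $\N$ be any network, $x$ any input, and $S$ any set of patterns that
contains a state at $x$. Then $\N(x)=V_S[P](x)$, and hence
$[\N(x)\ge0]\Leftrightarrow C_S[P](x)$. The same holds for any other
interleaving of the maxima with the minima.
\end{restatable}

Taking all patterns for $S$ gives Theorem~1 of \cite{SV}. Taking the realized
states gives their Theorem~5.

For the boundary circuit we use the standard recursion that splits a network
into a difference of convex functions \cite{ZNL}, letting a pattern choose the
branch of each maximum. Start from $G^{(0)}_\mu=\N^{(0)}$ and $H^{(0)}_\mu=0$,
and set
\begin{equation}\label{eq:GH}
\begin{aligned}
M^{(l)}_\mu&=\mu^lG^{(l-1)}_\mu+(I-\mu^l)H^{(l-1)}_\mu,\\
G^{(l)}_\mu&=A^{(l)}_+M^{(l)}_\mu+A^{(l)}_-H^{(l-1)}_\mu+b^{(l)},\\
H^{(l)}_\mu&=A^{(l)}_-M^{(l)}_\mu+A^{(l)}_+H^{(l-1)}_\mu.
\end{aligned}
\end{equation}
Dropping the superscript at $l=d$, define the affine functions
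\[
Q_{\mu\tau}=G_\mu-H_\tau .
\]
Subtraction in \eqref{eq:GH} gives
\begin{equation}\label{eq:diff}
G^{(l)}_\mu-H^{(l)}_\mu
=b^{(l)}+A^{(l)}\mu^l\bigl(G^{(l-1)}_\mu-H^{(l-1)}_\mu\bigr).
\end{equation}
This is the recursion for $P^{(l)}_{\mu\mu}$, so $Q_{\mu\mu}=P_{\mu\mu}$ at
every depth. When $d=1$, the definitions give $Q=P$.

\begin{restatable}{theorem}{BoundaryTheorem}\label{thm:boundary}
Let $\N$ be any network with $\Sigma_0\ne\varnothing$. Then for every $x$,
\[
[\N(x)\ge0]\iff C_{\Sigma_0}[Q](x).
\]
In particular, \eqref{eq:claim} holds for such networks when $d=1$.
\end{restatable}

If $\Sigma_0$ is empty, then $\N$ has no zero and its label is constant. This
case must be set aside in any version of \eqref{eq:claim}, since an empty OR is
False even for $\N\equiv1$.

\subsection{Recovering a Capacity Bound}

The gates in Theorem~\ref{thm:boundary} depend only on $\Sigma_0$, as in
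\cite{SV}. If they may depend on the weights, then $|\Sigma_0|$ of the original
$|\Sigma_0|^2$ atoms suffice.

\begin{restatable}{theorem}{DiagonalTheorem}\label{thm:diagonal}
For any network, let
$T(z)=\{\sigma\in\Sigma_0:P_{\sigma\sigma}(z)\ge0\}$, and let $\mathcal{T}$ be
the finite family $\{T(z):\N(z)\ge0\}$. Then for every $x$,
\[
[\N(x)\ge0]\iff
\bigvee_{T\in\mathcal{T}}\bigwedge_{\sigma\in T}[P_{\sigma\sigma}(x)\ge0].
\]
\end{restatable}

Goldberg and Jerrum \cite{GJ} show that a class defined by a fixed Boolean
formula in $s$ polynomial inequalities, each of degree at most $D$ in the input
and $k$ real parameters, has VC dimension at most $2k\log_2(8eDs)$. Following
\cite{SV}, we fix the gates and let the atoms vary. For $s=|\Sigma_0|\ge1$,
Theorem~\ref{thm:diagonal} then places the classifier in a class of VC dimension
at most $2s(n_0+1)\log_2(16es)$. As in \cite{SV}, this class depends on the
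network.

\section{Related Work}

The operand $P$, the circuit, and the idea of restricting it to $\Sigma_0$ are
due to Snyder and Vishwanath \cite{SV}. So is the saddle inequality
\eqref{eq:saddleP} at the output layer, which is their Lemma~1. Gaubert and
Vlassopoulos \cite{GV} obtain a closely related saddle-point representation by
constructing a stochastic game and using its Shapley--Bellman equation. Our
simplification is to carry both sides of the inequality through the layers
together and to deduce the representation from it. The induction step is then
the interval arithmetic used in network verification, for example in \cite{W}.

The recursion \eqref{eq:GH} is adapted from Zhang, Naitzat and Lim \cite{ZNL}.
Piwek, Klukowski and Hu \cite{PKH} use the same decomposition to identify and
count the pieces of the decision boundary. Theorem~\ref{thm:boundary} concerns
the label away from the boundary, after the terms outside $\Sigma_0$ are
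deleted.

Following a segment through the linear regions is a classical device, used by
Ovchinnikov \cite{O} for his max--min representation of piecewise linear
functions. Theorem~\ref{thm:diagonal} is the analogue of his formula for signs,
and we claim no new idea in it. Monotone formulas in boundary half-spaces are
also familiar in solid geometry \cite{DGHS}. We know of no earlier
counterexample to \eqref{eq:claim}.

\section{Conclusions}

The full circuit is exact because a state at $x$ is a saddle point of the
operand. Restricting to the boundary may remove that state, and the original
circuit can then give the wrong label. An operand that separates $\mu$ from
$\tau$ reduces the circuit to a comparison of two maxima, which one line segment
decides.

Our counterexample concerns the printed theorem. We make no claim about the
experiments in \cite{SV}, their rank-based parameter count, or their
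Algorithm~2, which merges some states and so can build a different tree.

\section{Appendix}

\subsection{Supporting Proofs}\label{app:proofs}

\FullTheorem*

\begin{proof}
Let $\sigma\in S$ be a state at $x$, let $\rho$ be any pattern, and evaluate all
functions at $x$. We claim that
\begin{equation}\label{eq:saddleP}
P^{(l)}_{\rho\sigma}\le\N^{(l)}\le P^{(l)}_{\sigma\rho}.
\end{equation}
For $l=0$ the three terms are equal. If the claim holds for $l-1$, then
$h=R(\N^{(l-1)})$ satisfies
\[
u:=\rho^lP^{(l-1)}_{\rho\sigma}\le\rho^l\N^{(l-1)}\le h
=\sigma^l\N^{(l-1)}\le\sigma^lP^{(l-1)}_{\sigma\rho}=:v .
\]
Hence $A^{(l)}_+u-A^{(l)}_-v\le A^{(l)}h\le A^{(l)}_+v-A^{(l)}_-u$. Adding
$b^{(l)}$ gives \eqref{eq:saddleP}.

Fixing every $\mu^l$ to be $\sigma^l$ can only lower the nested max--min, and
fixing every $\tau^l$ to be $\sigma^l$ can only raise it. So, for any
interleaving,
\[
\N\le\min_{\tau\in S}P_{\sigma\tau}\le V_S[P]
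\le\max_{\mu\in S}P_{\mu\sigma}\le\N.\qedhere
\]
\end{proof}

The two boundary theorems share one observation.

\begin{lemma}\label{lem:cross}
Suppose $\N(z)\ge0>\N(x)$. On the segment from $z$ to $x$ there are a point $y$
and a later point $w$, with $\N(y)\ge0>\N(w)$, that share a state. This state
lies in $\Sigma_0$. The same holds with $-\N$ in place of $\N$.
\end{lemma}

\begin{proof}
Let $y$ be the last point of the segment with $\N(y)\ge0$. Choose $w$ after $y$,
so close that each nonzero preactivation at $y$ keeps its sign at $w$. Any state
at $w$ is then a state at $y$, and so lies in $\Sigma_-\cap\Sigma_+$. Negating
the output changes neither the states nor $\Sigma_0$.
\end{proof}

\BoundaryTheorem*

\begin{proof}
Let $\sigma$ be a state at a point $p$, let $\rho$ be any pattern, and evaluate
at $p$. By \eqref{eq:diff}, $G^{(l)}_\sigma-H^{(l)}_\sigma=\N^{(l)}$ for all
$l$, and so $M^{(l)}_\sigma=\max\{G^{(l-1)}_\sigma,H^{(l-1)}_\sigma\}$. It
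follows by induction that $G^{(l)}_\rho\le G^{(l)}_\sigma$ and
$H^{(l)}_\rho\le H^{(l)}_\sigma$. Indeed, these are equalities at level $0$; at
level $l-1$ they give $M^{(l)}_\rho\le M^{(l)}_\sigma$; and the matrices in
\eqref{eq:GH} are nonnegative. Thus
\begin{equation}\label{eq:saddleQ}
Q_{\rho\sigma}(p)\le\N(p)\le Q_{\sigma\rho}(p)
\qquad\text{whenever $\sigma$ is a state at $p$.}
\end{equation}

Since $Q_{\mu\tau}=G_\mu-H_\tau$, the choices of $\mu$ and $\tau$ do not
interact, and
\[
V_{\Sigma_0}[Q](x)=g-h,\qquad\text{where}\quad
g=\max_{\mu\in\Sigma_0}G_\mu(x),\quad h=\max_{\tau\in\Sigma_0}H_\tau(x).
\]
We show that $g-h$ has the sign of $\N(x)$.

Suppose $\N(x)<0$. Choose $\mu\in\Sigma_0$ attaining $g$. It is a state at some
$z$ with $\N(z)\ge0$. Lemma~\ref{lem:cross} gives a state $\tau\in\Sigma_0$ at a
point $w\in(z,x]$ with $\N(w)<0$. By \eqref{eq:saddleQ},
\[
Q_{\mu\tau}(z)\ge\N(z)\ge0>\N(w)\ge Q_{\mu\tau}(w).
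\]
The affine function $Q_{\mu\tau}$ therefore decreases along the segment, and is
still negative at $x$. Hence $g=G_\mu(x)<H_\tau(x)\le h$.

Suppose $\N(x)>0$. Choose $\tau\in\Sigma_0$ attaining $h$. It is a state at some
$z$ with $\N(z)\le0$. The lemma gives a state $\mu\in\Sigma_0$ at a point
$w\in(z,x]$ with $\N(w)>0$. Now \eqref{eq:saddleQ} gives
$Q_{\mu\tau}(z)\le0<Q_{\mu\tau}(w)$, so $Q_{\mu\tau}(x)>0$ and $g>h$.

If $\N(x)=0$, a state at $x$ lies in $\Sigma_0$ and attains both maxima, so
$g-h=\N(x)=0$.
\end{proof}

\DiagonalTheorem*

\begin{proof}
If $\N(x)\ge0$, the conjunction over $T(x)$ holds at $x$. Suppose instead that
$\N(x)<0$, and take any $z$ with $\N(z)\ge0$. Let $y$, $w$ and their shared
state $\sigma\in\Sigma_0$ be as in Lemma~\ref{lem:cross}. The affine function
$P_{\sigma\sigma}$ agrees with $\N$ at $y$ and $w$. So it decreases along the
segment, and $P_{\sigma\sigma}(z)\ge0>P_{\sigma\sigma}(x)$. Thus
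$\sigma\in T(z)$, and the conjunction over $T(z)$ fails at $x$.
\end{proof}

\subsection{Further Discussion on Ties}\label{app:ties}

One could instead assign a single state to each input by a tie-breaking rule.
Theorem~\ref{thm:full} is unaffected. However, no circuit with atoms indexed by
pairs of boundary states can then be exact for all networks. For
$\N(x)=-R(x)-R(-x)$ there would be one boundary state and so one atom, and a
single affine inequality cannot define the accepted set $\{0\}$. Such networks
are exceptional.

\begin{proposition}
Fix the matrices $A^{(l)}$. For all biases outside a Lebesgue null set, each
$\sigma\in\Sigma_\pm$ is a state at an input where $\pm\N>0$ and no
preactivation vanishes. For these biases, every tie-breaking rule gives the same
$\Sigma_0$, so Theorems~\ref{thm:boundary} and~\ref{thm:diagonal} hold under
every rule.
\end{proposition}

\begin{proof}
Fix a pattern $\sigma$ and a sign $\varepsilon$. By induction over the layers,
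$\sigma$ is a state at $x$ with $\varepsilon\N(x)\ge0$ exactly when
\[
(2\sigma^l-I)P^{(l-1)}_{\sigma\sigma}(x)\ge0\quad(l=1,\dots,d),\qquad
\varepsilon P^{(d)}_{\sigma\sigma}(x)\ge0,
\]
and in that case $P^{(l)}_{\sigma\sigma}(x)=\N^{(l)}(x)$ for all $l$. Write this
system as $Bx+c\ge0$ in $\mathbb{R}^m$. The matrix $B$ does not depend on the
biases, and $c$ is the image of the bias vector under a triangular linear map
with diagonal entries $\pm1$. The system is solvable exactly when $c$ lies in
the convex set $K=\operatorname{im}B+\mathbb{R}^m_{\ge0}$. If $c$ is interior to
$K$, then $c-\delta\mathbf{1}\in K$ for some $\delta>0$, so some $x$ makes every
inequality strict. The boundary of a convex set is null, and there are finitely
many pairs $(\sigma,\varepsilon)$.
\end{proof}

\end{document}
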